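\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Rh}{\hat{\boldsymbol R}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{On the Smallest Eigenvalue of the Polarity Coincidence
Correlation Coefficient Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polarity coincidence estimate of a correlation matrix is known to
be positive semi-definite for at most three real or two complex
signals, and it can be indefinite otherwise. This letter shows how
indefinite it can be. For $p$ real signals and arbitrary data, the
smallest eigenvalue is at least $-p/8$. The bound is attained if and
only if $4$ divides $p$, and it is within $1/(2p)$ of the worst case
for every $p\geq4$. The exact worst case is found in closed form for
all sufficiently large $p$. For complex signals, the smallest
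eigenvalue is at least $-0.173\,p$ and can be as low as
$-\lfloor p/7\rfloor$.
\end{abstract}

\section{Introduction and Preliminaries}

\IEEEPARstart{T}{he} polarity coincidence correlator (PCC) estimates
correlation coefficients from the signs of the data alone. It is
therefore inexpensive, insensitive to outliers, and well suited to
one-bit receivers \cite{Devlin,Dirksen}. Its drawback is that the
matrix of pairwise estimates need not be positive semi-definite (PSD).

Haddadi, Nayebi and Aref \cite{Haddadi} proved that this matrix is
always PSD for $p\leq3$ real or $p\leq2$ complex signals. In each
higher dimension they gave an example with smallest eigenvalue
$1-\sqrt2$. The same failure is known for the sine transform of
Kendall's tau \cite{McNeil}. Hansen \cite[Sec.~3]{Hansen} records a
real example with $p=4$ and eigenvalue $-1/2$, and shows that the
smallest eigenvalue of the sine transform of a uniformly random
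correlation matrix tends to $1-\pi/2$.

Two bounds for arbitrary real data can be deduced from general
results. Blekherman et al.\ \cite[Cor.~1]{Blekherman} show that a
symmetric matrix of order and trace $p$ with PSD $3\times3$ principal
submatrices has no eigenvalue below $-(p-3)/2$. This settles $p=4$.
The Goemans--Williamson inequality
$\theta/\pi\geq0.878\,(1-\cos\theta)/2$ \cite{GW}, together with the
fact that the sign covariance matrix is PSD, gives the bound
$-0.139\,p$. We know of no sharp bound for any $p>4$.

In this letter, we prove the sharp bound $-p/8$ for real signals and
find all cases of equality. We then determine the exact worst case in
every sufficiently large dimension. For complex signals, we find the
order of growth but not the best constant.

Let $\bs s(1),\dots,\bs s(N)\in\{\pm1\}^p$ be the signs of $N$
observations of $p$ real signals. The sign covariance matrix
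$\bs T=[t_{ik}]$ and the PCC estimate $\Rh=[\hat r_{ik}]$ are
\begin{equation}\label{eq:def}
\bs T=\frac1N\sum_{l=1}^N\bs s(l)\bs s(l)^T,\qquad
\hat r_{ik}=\sin\Big(\frac\pi2\,t_{ik}\Big).
\end{equation}
Let $\mathcal C_p$ be the cut polytope, that is, the set of matrices
$E\{\bs s\bs s^T\}$ with $\bs s$ a random vector in $\{\pm1\}^p$. As
$N$ and the data vary, $\bs T$ runs through a dense subset of
$\mathcal C_p$. We define $\Rh$ by the same formula for every
$\bs T\in\mathcal C_p$. Then
\begin{equation}
\mu_p=\max_{\bs T\in\mathcal C_p}\big(-\lmin(\Rh)\big)
\end{equation}
is the supremum of $-\lmin(\Rh)$ over all real data sets. By
continuity, the theorem of \cite{Haddadi} shows that $\Rh$ is PSD for
every $\bs T\in\mathcal C_3$.

For complex signals, the entries of $\bs s(l)$ are the complex signs
$\pm1\pm j$. With $(\cdot)^H$ the conjugate transpose, the estimate of
\cite{Haddadi} is
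\begin{equation}\label{eq:cdef}
\bs Z=\frac1{2N}\sum_{l=1}^N\bs s(l)\bs s(l)^H,\qquad
\hat r_{ik}=\sin\Big(\frac\pi2\Re[z_{ik}]\Big)
+j\sin\Big(\frac\pi2\Im[z_{ik}]\Big).
\end{equation}
We write $\mu_p^c$ for the supremum of $-\lmin(\Rh)$ over all complex
data sets.

\section{Main Result}

For every $p$, every $\bs T\in\mathcal C_p$ and every
$\bs v\in\mathbb R^p$, we prove that
\begin{equation}\label{eq:main}
\bs v^T\Rh\bs v\geq-\frac18\Big(\sum_{i=1}^p|v_i|\Big)^2,
\qquad\text{and hence}\qquad \lmin(\Rh)\geq-\frac p8 .
\end{equation}
Moreover, $\lmin(\Rh)=-p/8$ if and only if, after reversing the
polarity of some signals, the signals form four groups of equal size
with $t_{ik}=1$ inside each group and $t_{ik}=-1/3$ between groups.

To describe the remaining dimensions, put
\begin{equation}\label{eq:bar}
\bar\mu_p=\begin{cases}
p/8, & p\equiv0 \pmod 4,\\[2pt]
p/8-\big(\sqrt{p+3}-\sqrt p\,\big)^2/8, & p\equiv1 \pmod 4,\\[2pt]
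(p^2-4)\big/\big(4p+4\sqrt{p^2-4}\,\big), & p\equiv2 \pmod 4,\\[2pt]
p/8-\big(\sqrt p-\sqrt{p-3}\,\big)^2/8, & p\equiv3 \pmod 4.
\end{cases}
\end{equation}
In Section~\ref{sec:ex} we show that there is an absolute constant
$p_0$ such that
\begin{align}
\frac p8-\frac1{2p}<\bar\mu_p\leq\mu_p\leq\frac p8
&\qquad\text{for all }p\geq4,\label{eq:all}\\
\mu_p=\bar\mu_p
&\qquad\text{if $4$ divides $p$ or $p\geq p_0$.}\label{eq:exact}
\end{align}
For complex signals and $p\geq3$, Section~\ref{sec:ex} and the
Appendix give
\begin{equation}\label{eq:complex}
\lfloor p/7\rfloor\leq\mu_p^c\leq0.173\,p .
\end{equation}

We now prove (\ref{eq:main}). The proof averages an inequality over
triples of signals, in the spirit of three-point energy bounds
\cite{Cohn}. The weights are chosen to maximize a quadratic form on
the simplex, as in \cite{Motzkin}.

Let $d_{ik}=1-\hat r_{ik}\in[0,2]$. Given a probability vector $\bs w$,
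let $I,K,L$ be independent random indices with distribution $\bs w$,
and define
\begin{equation}
\kappa_i=\sum_k w_kd_{ik},\qquad
M_q=E\Big\{d_{IK}\Big(\frac32-d_{IK}\Big)^q\Big\},\quad q=0,1,2 .
\end{equation}
Thus $M_0=1-\bs w^T\Rh\bs w$ and $M_2\geq0$. We derive two constraints
that hold for every $\bs w$, and then combine them.

\subsection{Constraint from Three Signals}

Take any indices $i,k,l$, not necessarily distinct, and let $a=d_{ik}$,
$b=d_{il}$, $c=d_{kl}$. The PCC matrix of these three signals is PSD,
so its determinant is nonnegative. With sums taken over the three
cyclic shifts of $(a,b,c)$, this reads
\[
\sum a(b+c-a)\geq2abc .
\]
Schur's inequality $\sum a(a-b)(a-c)\geq0$ for nonnegative numbers can
be written as
\[
\sum a^2(b+c-a)\leq3abc .
\]
Subtracting the second inequality from $3/2$ times the first gives
\[
\sum a\Big(\frac32-a\Big)(b+c-a)\geq0 .
\]
Now take $(i,k,l)=(I,K,L)$. The three terms have the same expectation.
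Averaging the first of them over $L$ yields
\begin{equation}\label{eq:three}
E\Big\{d_{IK}\Big(\frac32-d_{IK}\Big)
\big(\kappa_I+\kappa_K-d_{IK}\big)\Big\}\geq0 .
\end{equation}

\subsection{Constraint from the Sign Covariance}

Let $\alpha=2/3-\sqrt3/\pi=0.1153\ldots$, so that $1/9<\alpha<1/8$. We
claim that, for $t\in[-1,1]$ and $d=1-\sin(\pi t/2)$,
\begin{equation}\label{eq:scalar}
\frac98(1-t)\geq d\Big[1+\alpha\Big(\frac32-d\Big)
+\frac16\Big(\frac32-d\Big)^2\Big].
\end{equation}

Suppose first that $d=1+u$ with $0\leq u\leq1$. The left side minus the
right side is
\[
H(u)=\frac98+\frac9{4\pi}\arcsin u
-(1+u)\Big[1+\alpha\Big(\frac12-u\Big)
+\frac16\Big(\frac12-u\Big)^2\Big].
\]
We have $H(1/2)=0$, and the choice of $\alpha$ gives $H'(1/2)=0$. Since
$9/(4\pi)>2/3$ and $(1-u^2)^{-3/2}\geq1+3u^2/2$, for $0\leq u<1$ we get
\[
H''(u)=\frac{9u}{4\pi(1-u^2)^{3/2}}+2\alpha-u
\geq2\alpha-\frac u3+u^3\geq2\alpha-\frac2{27}>0 .
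\]
Hence $H\geq0$ on $[0,1]$.

Suppose next that $d=1-u$ with $0\leq u\leq1$. The Taylor coefficients
of $\arcsin$ are nonnegative and sum to $\pi/2$, so
$\arcsin u\leq u+(\pi/2-1)u^3$. As $1-2/\pi>1/3$,
\[
\frac98(1-t)\geq\frac98(1-u)\Big[1+\Big(1-\frac2\pi\Big)(u+u^2)\Big]
\geq d\Big[\frac98+\frac38u+\frac38u^2\Big].
\]
Since $\alpha<1/8$, the bracket in (\ref{eq:scalar}) is at most
$\frac{53}{48}+\frac7{24}u+\frac16u^2$, which is smaller term by term.
This proves (\ref{eq:scalar}).

The matrix $\bs T$ is PSD, so $E\{t_{IK}\}=\bs w^T\bs T\bs w\geq0$.
Averaging (\ref{eq:scalar}) therefore gives
\begin{equation}\label{eq:two}
M_0+\alpha M_1+\frac16M_2\leq\frac98 .
\end{equation}

\subsection{Smallest Eigenvalue}

Reversing the polarity of signal $i$ changes the signs of row $i$ and
column $i$ of $\Rh$. For the first inequality in (\ref{eq:main}), it is
thus enough to show that $M_0\leq9/8$ for every probability vector
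$\bs w$.

Choose $\bs w$ to maximize $M_0=\sum_{i,k}w_iw_kd_{ik}$, and suppose
that $M_0\geq9/8$. The partial derivatives $2\kappa_i$ are equal on the
support of a maximizer, and $\sum_iw_i\kappa_i=M_0$. Hence
$\kappa_i=M_0$ whenever $w_i>0$, and (\ref{eq:three}) becomes
\[
\Big(2M_0-\frac32\Big)M_1+M_2\geq0 .
\]
Since $2M_0-3/2\geq3/4$ and $M_2\geq0$, it follows that
$M_1\geq-\frac43M_2$. Substitution in (\ref{eq:two}) gives
\begin{equation}\label{eq:final}
M_0+\Big(\frac16-\frac{4\alpha}3\Big)M_2\leq\frac98 .
\end{equation}
The coefficient of $M_2$ is positive because $\alpha<1/8$. Therefore
$M_0=9/8$ and $M_2=0$. The first inequality in (\ref{eq:main}) is
proved, and the second follows from
$(\sum_i|v_i|)^2\leq p\sum_iv_i^2$.

If $\lmin(\Rh)=-p/8$, the last inequality is an equality for a
corresponding eigenvector. After polarity reversals, the uniform
vector $\bs w$ is then a maximizer with $M_0=9/8$. From $M_2=0$ we get
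$t_{ik}\in\{1,-1/3\}$ for all $i,k$. The relation $t_{ik}=1$ means that
$s_i=s_k$ almost surely, so it divides the signals into groups. The
equation $\kappa_i=9/8$ says that each group contains a quarter of the
signals. Conversely, for four such groups every row of $\Rh$ sums to
$p/4-3p/8=-p/8$. This proves the assertion on equality.

\section{Counterexamples}\label{sec:ex}

In this section, we construct the counterexamples to positive
semi-definiteness that give the lower bounds in (\ref{eq:all}) and
(\ref{eq:complex}). We then prove that the real ones are the worst
possible for large $p$. All of them are obtained by repeating the
signals in Table~\ref{tab}. The real signals there form the
four-dimensional example of \cite[Sec.~3]{Hansen}, and the complex
signals are those of \cite{Haddadi}.

\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Sign sequences to be repeated}\label{tab}
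\centering
\begin{tabular}{c||ccc||cc}
\hline
Group & \multicolumn{3}{c||}{Real Case}
& \multicolumn{2}{c}{Complex Case}\\
\hline\hline
1 & $+$ & $+$ & $+$ & $1+j$ & $\phantom{-}1+j$\\
2 & $+$ & $-$ & $-$ & $1+j$ & $-1+j$\\
3 & $-$ & $+$ & $-$ & $1+j$ & $-1-j$\\
4 & $-$ & $-$ & $+$ & &\\
\hline
\end{tabular}
\end{table}

\subsection{Real Signals}\label{sec:real}

Take $n_g\geq1$ copies of signal $g$, where $\sum_gn_g=p$. Let the
three columns of the table have probabilities
$\theta_1/\pi,\theta_2/\pi,\theta_3/\pi$. The estimate is
$-\cos\theta_1$ between groups 1 and 2 and between groups 3 and 4, and
similarly for the other two pairings. Let $v_i=W_g/n_g$ on group $g$.
Then $-\bs v^T\Rh\bs v/\bs v^T\bs v$ equals
\begin{equation}\label{eq:F}
F=\frac{2\sum_{q=1}^3X_q\cos\theta_q-\sum_gW_g^2}{\sum_gW_g^2/n_g},
\end{equation}
where $X_1=W_1W_2+W_3W_4$, $X_2=W_1W_3+W_2W_4$ and
$X_3=W_1W_4+W_2W_3$. We maximize $F$ over two symmetric families.

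First let the sizes be $(m,m,m,n)$, with $W_1=W_2=W_3$ and all
$\theta_q=\pi/3$. The vectors $\bs v$ form an invariant plane on which
$\Rh$ acts by
$\left[\begin{smallmatrix}0&-n/2\\-3m/2&n\end{smallmatrix}\right]$.
The negative eigenvalue of this matrix gives
\begin{equation}\label{eq:odd}
\max F=\frac{\sqrt{np}-n}2 .
\end{equation}
This is $\bar\mu_p$ for $p\equiv0,1,3\pmod4$, with $n=p/4$, $(p+3)/4$
and $(p-3)/4$, respectively. These examples need only $N=3$
observations.

Next let the sizes be $(m,m,n,n)$, with $\bs W=(a,a,b,b)$ and
$\theta_2=\theta_3=\theta$. The numerator of $F$ is
$8ab\cos\theta-4(a^2+b^2)\cos^2\theta$, so we may assume $a,b>0$. Its
maximum is $4/(a^{-2}+b^{-2})$, attained at
$\cos\theta=ab/(a^2+b^2)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:even}
\max F=\max_{a,b>0}\frac2{(a^{-2}+b^{-2})(a^2/m+b^2/n)}
=\frac{2mn}{(\sqrt m+\sqrt n\,)^2}.
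\end{equation}
This is $\bar\mu_p$ for $p\equiv2\pmod4$, with $m,n=(p\pm2)/4$.

Thus $\mu_p\geq\bar\mu_p$ for all $p\geq4$. For odd $p\geq5$,
\[
\frac p8-\bar\mu_p=\frac9{8(\sqrt p+\sqrt{p\pm3}\,)^2}<\frac3{8p}.
\]
For $p\equiv2\pmod4$, the gap is $(p+2\rho)/(2(p+\rho)^2)<1/(2p)$,
where $\rho=\sqrt{p^2-4}$. This proves (\ref{eq:all}), and also
(\ref{eq:exact}) when $4$ divides $p$.

\subsection{Complex Signals}

The complex signals in Table~\ref{tab} have
$\hat r_{12}=\hat r_{23}=e^{-j\pi/4}$ and $\hat r_{13}=0$. Take $2m$,
$3m$ and $2m$ copies of them. The vector with values $1$, $-e^{j\pi/4}$
and $j$ on the three groups is an eigenvector with eigenvalue $-m$.
Adding signals cannot increase the smallest eigenvalue, so
$\mu_p^c\geq\lfloor p/7\rfloor$. In particular, (\ref{eq:main}) does
not extend to complex signals.

\subsection{Optimality in High Dimensions}

It remains to prove $\mu_p\leq\bar\mu_p$ for large $p$. We follow the
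stability method of extremal graph theory \cite{Simonovits}: an
extremal configuration is shown to be close to the example, and then
to have exactly its form. The duplication in the first step is an
analogue of Zykov's symmetrization of graphs.

Let $\bs T=E\{\bs s\bs s^T\}$ attain $\mu=\mu_p$. After polarity
reversals, $\Rh\bs w=-\mu\bs w$ for a probability vector $\bs w$. By the
definition of $\mu_p$, the matrix $\bs T$ minimizes $\bs w^T\Rh\bs w$
over $\mathcal C_p$ for this fixed $\bs w$. The weight of a set of
indices means its probability under $\bs w$. All $o(1)$ terms refer to
$p\to\infty$ and are uniform in the indices.

\subsubsection{The weights are almost equal}
Let $w_k$ be the largest weight and let $i\neq k$. Replacing $s_i$ by
$s_k$ changes $\bs w^T\Rh\bs w$ by
\[
2w_i\sum_{l\neq i}w_l(\hat r_{kl}-\hat r_{il})
=2w_i\big[(\mu+d_{ik})w_i-\mu w_k\big],
\]
which must be nonnegative. If $w_i=0$, then $\bs w$ also minimizes the
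Rayleigh quotient of the new matrix, so it is an eigenvector of that
matrix with eigenvalue $-\mu\neq0$. Rows $i$ and $k$ of the new matrix
are equal, which forces $w_i=w_k$, a contradiction. Hence $w_i>0$ and
$w_i\geq\mu w_k/(\mu+2)$. By (\ref{eq:all}), for every $i$,
\begin{equation}\label{eq:unif}
pw_i=1+o(1),\qquad \kappa_i=1+\mu w_i=\frac98+o(1).
\end{equation}

\subsubsection{The signals form four clusters}
From (\ref{eq:three}) and (\ref{eq:unif}) we obtain
$\frac34M_1+M_2\geq-o(1)$ and $M_0=9/8+o(1)$. As in (\ref{eq:final}),
inequality (\ref{eq:two}) then gives $M_2=o(1)$. As a function of $t$,
the quantity $d(3/2-d)^2$ is continuous and vanishes only at $1$ and
$-1/3$. So there is $\epsilon=o(1)$ such that $t_{IK}$ lies within
$\epsilon$ of $\{1,-1/3\}$ with probability at least $1-\epsilon^2$.

Call $i$ typical if $t_{iK}$ lies within $\epsilon$ of $\{1,-1/3\}$
with probability at least $1-\epsilon$. By Markov's inequality, the
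typical indices have weight at least $1-\epsilon$. For typical $i$, the
relation $\kappa_i=9/8+o(1)$ shows that the indices $k$ with
$|t_{ik}+1/3|\leq\epsilon$ have weight $3/4+o(1)$. Those with
$t_{ik}\geq1-\epsilon$ therefore have weight $1/4+o(1)$.

We can now choose, one after another, typical indices $i_1,\dots,i_4$
whose mutual sign covariances are within $\epsilon$ of $-1/3$, since
each choice excludes weight only $1/4+o(1)$. Put $c_g=s_{i_g}$ and
$B_g=\{k:t_{i_gk}\geq1-\epsilon\}$. The inequality
\begin{equation}\label{eq:lip}
|t_{ik}-t_{il}|\leq E\{|s_k-s_l|\}=1-t_{kl}
\end{equation}
shows that the sets $B_g$ are disjoint. Together they have weight
$1-o(1)$.

Fix any index $i$, typical or not, and let $\tau_g=E\{s_ic_g\}$. By
(\ref{eq:unif}) and (\ref{eq:lip}),
\begin{equation}\label{eq:pot}
\frac14\sum_{g=1}^4\sin\Big(\frac\pi2\tau_g\Big)
=\sum_kw_k\hat r_{ik}+o(1)=-\frac18+o(1).
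\end{equation}
Since $E\{(\sum_gc_g)^2\}=o(1)$, we have $\sum_g\tau_g=o(1)$. Define
$\xi_q=\frac\pi4(\tau_1+\tau_{q+1})$ for $q=1,2,3$. Then
\[
|\xi_q|\leq\frac\pi4E\{|c_1+c_{q+1}|\}=\frac\pi6+o(1),\qquad
\frac\pi2\tau_g=\pm\xi_1\pm\xi_2\pm\xi_3+o(1),
\]
where the signs are those in row $g$ of Table~\ref{tab}. By the
addition formulas, (\ref{eq:pot}) becomes
\[
\sin\xi_1\sin\xi_2\sin\xi_3=\frac18+o(1).
\]
This forces $\xi_q=\pm\pi/6+o(1)$ with an even number of minus signs.
These signs form one row $g$ of the table, and for that row
$\tau_g=1-o(1)$. Assign $i$ to group $g$.

Group $g$ contains $B_g$, so it has weight $W_g=1/4+o(1)$ and size
$n_g=(1/4+o(1))p$. By (\ref{eq:lip}), $t_{ik}=1-o(1)$ inside groups and
$t_{ik}=-1/3+o(1)$ between groups.

\subsubsection{The clusters are exact}
For $\bs\sigma\in\{\pm1\}^p$, let
\[
Q(\bs\sigma)=\sum_{i,k}w_iw_k\cos\Big(\frac\pi2t_{ik}\Big)
\sigma_i\sigma_k .
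\]
The derivative of $\bs w^T\Rh\bs w$ at $\bs T$ in the direction
$\bs\sigma\bs\sigma^T-\bs T$ is
$\frac\pi2\big(Q(\bs\sigma)-E\{Q(\bs s)\}\big)$, and it is nonnegative
for every $\bs\sigma$. Hence each value that $\bs s$ takes with positive
probability minimizes $Q$.

Let $y_g\in[-1,1]$ be the weighted mean of $\bs\sigma$ on group $g$.
Uniformly in $\bs\sigma$,
\[
Q(\bs\sigma)=\frac{\sqrt3}{32}
\Big[\Big(\sum_gy_g\Big)^2-\sum_gy_g^2\Big]+o(1).
\]
The bracket attains its minimum $-4$ exactly at the vectors
$\bs b\in\{\pm1\}^4$ with $\sum_gb_g=0$. Thus a minimizer $\bs\sigma$ of
$Q$ has $\bs y=\bs b+o(1)$ for one such $\bs b$. For $i$ in group $g$,
it follows that
\[
h_i:=\sum_{k\neq i}w_k\cos\Big(\frac\pi2t_{ik}\Big)\sigma_k
=-\frac{\sqrt3}8\,b_g+o(1).
\]
Reversing $\sigma_i$ changes $Q$ by $-4w_i\sigma_ih_i$, which must be
nonnegative. For large $p$, this gives $\sigma_i=b_g$ throughout group
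$g$.

Up to an overall sign, the vectors $\bs b$ are the three real columns
of Table~\ref{tab}. So $\bs T$ has exactly the form considered in
Section~\ref{sec:real}, with $\theta_q=\pi/3+o(1)$. The eigenvector
$\bs w$ is constant on each group, because the corresponding rows of
$\Rh$ are equal and $\mu\neq0$. Hence $\mu=F$, with $F$ as in
(\ref{eq:F}).

\subsubsection{The groups are balanced}
Write $W_g=1/4+x_g$, $n_g/p=1/4+\nu_g$ and $\theta_q=\pi/3+\phi_q$. Each
of the vectors $\bs x,\bs\nu,\bs\phi$ has sum zero and is $o(1)$. The
ratio $F/p$ is a smooth function of them which does not depend on $p$.
We have $X_q=1/8+O(\|\bs x\|^2)$ and $2\sum_qX_q=1-\sum_gW_g^2$. Up to
terms of third order, the numerator of $F$ is therefore
$\frac18-\frac32\|\bs x\|^2-\frac1{16}\|\bs\phi\|^2$, and $p$ times its
denominator is $1+4\|\bs x-\bs\nu\|^2$. Consequently,
\begin{equation}\label{eq:taylor}
\frac Fp=\frac18-\frac38\|\bs\nu\|^2
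-2\Big\|\bs x-\frac{\bs\nu}4\Big\|^2-\frac1{16}\|\bs\phi\|^2
+O\big(\|(\bs x,\bs\nu,\bs\phi)\|^3\big).
\end{equation}
The quadratic part is negative definite, so the remainder is $o(1)$
times that part. By (\ref{eq:all}), $F/p>1/8-1/(2p^2)$. Hence
\[
\sum_g\Big(n_g-\frac p4\Big)^2=p^2\|\bs\nu\|^2\leq\frac43+o(1).
\]
If two sizes differed by two or more, this sum would be at least $2$.
So the sizes differ by at most one. Up to order, they are the sizes
that gave $\bar\mu_p$ in Section~\ref{sec:real}.

Finally, (\ref{eq:taylor}) shows that the Hessian of $F/p$ in
$(\bs x,\bs\phi)$ is negative definite near the origin. For all small
$\bs\nu$, the function is thus strictly concave in $(\bs x,\bs\phi)$ on
a fixed ball centered at the origin. For large $p$, our extremal
configuration lies in this ball and is the unique maximizer there. A
permutation of groups of equal size permutes the coordinates of
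$\bs x$ and of $\bs\phi$, and preserves both $F$ and the ball. It must
therefore fix the maximizer. This places the maximizer in one of the
two symmetric families of Section~\ref{sec:real}. Now (\ref{eq:odd})
and (\ref{eq:even}) give $\mu_p\leq\bar\mu_p$, and (\ref{eq:exact}) is
proved.

We have not computed $p_0$. Whether $\mu_p=\bar\mu_p$ holds for every
$p\geq4$ remains open.

\section{Applications of the Results}

The bounds above make no assumption on the distribution of the data or
on the number of observations. We describe two consequences.

\subsection{Diagonal Loading}

Whitening and adaptive beamforming need a valid covariance matrix, and
a common remedy is to add a load to the diagonal. For real signals,
(\ref{eq:main}) and the Cauchy--Schwarz inequality show that
$\Rh+\mathrm{diag}(\delta_1,\dots,\delta_p)$ is PSD whenever the
$\delta_i$ are positive and $\sum_i1/\delta_i\leq8$. In particular,
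multiplying the off-diagonal entries of $\Rh$ by $8/(p+8)$ always
produces a valid correlation matrix, with no eigenvalue computation.
The largest factor that works for all data is $1/(1+\mu_p)$, so
$8/(p+8)$ is optimal when $4$ divides $p$. The examples also show that
a load fixed in advance must grow linearly with the number of sensors
if it is to work for all data.

\subsection{Rank Correlation and Missing Samples}

The real bounds remain true if the signs in (\ref{eq:def}) are replaced
by arbitrary numbers in $[-1,1]$ and the diagonal of $\bs T$ is reset to
one. Indeed, replacing these numbers by independent random signs with
the same means shows that $\bs T\in\mathcal C_p$. This covers soft
limiters and missing samples recorded as zeros. Applied to the signs of
the differences between observations, it also covers the sine transform
of Kendall's tau matrix, with ties scored as zero. Every element of
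$\mathcal C_p$ is the Kendall matrix of some distribution
\cite{McNeil}, so $\mu_p$ is the exact worst case for population
Kendall matrices as well.

\appendix[Complex PCC]

We prove the upper bound in (\ref{eq:complex}) by a two-dimensional
version of the Goemans--Williamson comparison \cite{GW}. Let
$\gamma=1.173$ and $\psi(a)=\sin(\pi a/2)-\gamma a$. Each $z_{ik}$ in
(\ref{eq:cdef}) is an average of numbers in $\{\pm1,\pm j\}$, so
$z_{ik}=a+jb$ with $|a|+|b|\leq1$. We claim that
\begin{equation}\label{eq:disc}
|\hat r_{ik}-\gamma z_{ik}|=\sqrt{\psi(a)^2+\psi(b)^2}\leq0.173 .
\end{equation}
By symmetry, assume $a\geq b\geq0$, so that $b\leq1/2$. On $[0,1]$ the
function $\psi$ is concave, with $\psi(0)=0$ and $\psi(1/2)>0$. Hence
$\psi(b)\geq0$. With $y=2\gamma/\pi$, its maximum on $[0,1]$ is
$\sqrt{1-y^2}-y\arccos y=0.1217\ldots$. If $\psi(a)\geq0$, then
(\ref{eq:disc}) follows from $0.122\sqrt2<0.173$.

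If $\psi(a)<0$, then $\delta=1-a$ satisfies $b\leq\delta<1/2$, and
\[
\psi(b)\leq\Big(\frac\pi2-\gamma\Big)\delta,\qquad
-\psi(a)\leq\gamma-1-\gamma\delta+\frac{\pi^2\delta^2}8 .
\]
The sum of these bounds is at most
$\gamma-1-\delta(2\gamma-\pi/2-\pi^2/16)\leq0.173$, which proves
(\ref{eq:disc}).

Since $\bs Z$ is PSD, every $\bs v\in\mathbb C^p$ satisfies
\[
\bs v^H\Rh\bs v\geq\bs v^H(\Rh-\gamma\bs Z)\bs v
\geq-0.173\Big(\sum_i|v_i|\Big)^2\geq-0.173\,p\,\|\bs v\|^2 ,
\]
which completes the proof of (\ref{eq:complex}). The best complex
constant, which lies between $1/7$ and $0.173$, remains open.

\end{document}
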